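# Sharp Scaling Laws for In-Context Regression: Rare Contexts, Normalization and Transformer Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the loss of looped linear attention pretrained by gradient flow on in-context regression with randomly rotated power-law covariances. The law holds jointly at finite time $t$, width $N$, depth $L$, context length $P$ and input dimension $D$, for every source exponent $\beta>0$ and capacity exponent $\nu>1$. Bordelon, Letey and Pehlevan (2025) derived an additive law for this model by mean-field methods, one resource at a time, and predicted the optimal shape $L\propto N^\nu$. We prove that the population loss behaves differently, because rare contexts limit the step size that the model can learn. The context exponent is at most $\beta$ rather than $\nu\beta$, and excess depth is harmful. For $\beta\le 2-1/\nu$ and large $D$, the compute-optimal shape is $L\asymp N\asymp P$. A single normalization per context removes this obstruction. The normalized model obeys the proposed additive law jointly when $\beta<1$, and we find the law that replaces it when $\beta\ge1$.

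## 1 Introduction

Empirical scaling laws relate the loss of a transformer to its parameter count and training budget (Kaplan et al., 2020; Hoffmann et al., 2022). They say less about how to divide parameters between width and depth. Bordelon, Letey and Pehlevan (2025), henceforth BLP, introduced a model of in-context learning (ICL) in which this division can be studied. Their main scaling result (their Result 8) is

$$\mathcal L\approx c_t\,t^{-\frac{\beta}{2+\beta}}+c_N N^{-\nu\beta}+c_L L^{-\beta}+c_P P^{-\nu\beta}.\tag{1}$$

Each term of (1) is obtained by sending the other three resources to infinity. A compute-optimal model, however, is limited by all four at once.

> **Q1: What is the joint scaling law?** How does the loss behave when time, width, depth and context length are all finite? Which shape is then optimal?

The derivation of (1) describes a typical context. Pretraining minimizes the average over all contexts, and the loss of a depth-$L$ model involves the $2L$-th power of a sample covariance. High moments can be dominated by rare samples.

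> **Q2: Do rare contexts change the exponents?** Does the population loss follow the typical context? If not, can the architecture be changed so that it does?

### 1.1 Contributions

1. We prove matching upper and lower bounds on the pretraining loss, uniformly in $(t,N,L,P,D)$ and for all $\beta>0$, $\nu>1$ (Result 3).
2. We show that the context term of (1) is incorrect for the population loss. No amount of time, width or depth brings the loss below order $P^{-\beta}$. For $\beta\le2-1/\nu$ and large $D$, the law is
$$\mathcal L\asymp\min\Big\{1,\ t^{-\frac{\beta}{2+\beta}}+N^{-\beta}+L^{-\beta}+P^{-\beta}+\big(\tfrac{L}{NP}\big)^{\beta}\Big\}.$$
3. We show that normalizing each context makes (1) hold jointly when $\beta<1$. For larger $\beta$, mixed terms appear and the width and context exponents saturate (Result 4).
4. We find the compute-optimal allocation for both models (Result 5). Without normalization, optimal depth never grows faster than width.

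### 1.2 Related Works

**Theories of Depth in ICL.** Linear attention can run gradient descent (GD) on its context (von Oswald et al., 2023; Ahn et al., 2023). Gatmiry et al. (2024) analyze the pretraining of looped models through Wishart moments when the context is long relative to the depth. BLP is the closest work to ours. The model, its reduction to one scalar, and the exponents of $t$ and $L$ are theirs. Peng et al. (2026) compare this setting with nonlinear attention at infinite context length. Averages dominated by rare divergent prompts are reported numerically in arXiv:2612.33405. The gap between typical stability and moment stability is familiar from SGD (Gürbüzbalaban et al., 2021).

**Scaling Laws for Sketched Regression.** Mean-field and deterministic-equivalent learning curves appear in Bordelon et al. (2024), Paquette et al. (2024) and Defilippis et al. (2024). These works already show saturation for smooth targets. Our mixed width term is the embedding term of Paquette et al., which Wen et al. (2026) derive for population GD. Cheng (2026) gives risk formulas for spectral filters. Lin et al. (2025) prove two-sided bounds for GD with finite width and finitely many noisy samples when $\beta<1$. They cap the step size by an empirical trace, which motivates our normalization. In these works the step size is prescribed or tuned. Here it is learned by gradient flow across contexts, so we must control unstable contexts and the slope of the loss as well as its value.

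**Borrowed Techniques.** The sign symmetry in Lemma 1 is also used by Lin et al. (2025). Appendix C uses a leave-one-out identity in the style of Bartlett et al. (2020) and an equivariant Cramér–Rao argument in the spirit of Wahl (2021). Lemma 4 exchanges regularized empirical and population covariances, as in Pillaud-Vivien et al. (2018).

## 2 Data, Architecture and Reduced Model

### 2.1 Randomly Rotated Power-Law Data

Let $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_D)$, $\Omega=\mathrm{diag}(\omega_k)$ and $a_k=\lambda_k\omega_k$. We assume

$$c_-k^{-\nu}\le\lambda_k\le c_+k^{-\nu},\qquad c_-k^{-1-\nu\beta}\le a_k\le c_+k^{-1-\nu\beta},\qquad \nu>1,\ \beta>0 .$$

Each context draws a Haar orthogonal matrix $O$. Given $O$, it independently draws a task $\theta_\star\sim\mathcal N(0,O\Omega O^\top)$ and inputs $x_1,\dots,x_P,x_\star\sim\mathcal N(0,O\Lambda O^\top)$. Labels are $y=\theta_\star\cdot x$.

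The model sees $\tilde x=Ax$, where $A\in\mathbb R^{N\times D}$ is frozen and $AA^\top=(D/N)I$. BLP take $AA^\top=I$. In their model this rescaling changes only the unit of time.

Constants depend only on $(\nu,\beta,c_\pm)$ unless indicated, and $c,C$ may change from line to line. We write

$$n=\min(N,P),\qquad w=\frac1N-\frac1D,$$

and assume throughout that $N\le D$ and $D\ge c_0n$ for a large constant $c_0$. All bounds are uniform in $D$.

### 2.2 Plain and Normalized Looped Attention

The reduced attention model has one weight matrix $\Gamma\in\mathbb R^{N\times N}$. It predicts $\theta^L\cdot\tilde x_\star$, where

$$\theta^0=0,\qquad\theta^{l+1}=\theta^l+\frac{\Gamma}{\varsigma LP}\sum_{\mu=1}^P\tilde x_\mu\,(y_\mu-\tilde x_\mu\cdot\theta^l).$$

The **plain** model of BLP has $\varsigma=1$. The **normalized** model has $\varsigma=1+P^{-1}\sum_\mu|\tilde x_\mu|^2$, which amounts to dividing all features in a context by $\sqrt\varsigma$.

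Let $\mathcal L$ be the expected squared error at $x_\star$. Pretraining is the flow $\dot\Gamma=-N\nabla\mathcal L$ started at $\Gamma=0$. Haar invariance gives $\mathcal L(V\Gamma V^\top)=\mathcal L(\Gamma)$ for orthogonal $V$, so the gradient at a scalar matrix is scalar. Hence $\Gamma(t)=\gamma(t)I$ with

$$\dot\gamma=-\mathcal L'(\gamma),\qquad\gamma(0)=0 .$$

We write $\mathcal L(t,N,L,P)=\mathcal L(\gamma(t))$.

## 3 Loss Landscape of the Reduced Model

### 3.1 Rare Contexts Limit the Step Size

A typical context tolerates a constant step size $\gamma/L$. The population loss of the plain model tolerates only a step size of order $\eta$, where

$$\eta=\frac{1+L/D}{(1+L/N)(1+L/P)}\quad\text{(plain)},\qquad\qquad\eta=1\quad\text{(normalized)}.$$

> **Result 1: Step Size Ceiling.** In the plain model, every $\gamma$ with $\mathcal L(\gamma)\le\mathcal L(0)$ satisfies $0\le\gamma\le CL\eta\le CP$.

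The reason is that the variance along the top eigendirection fluctuates with both the rotation and the sample. The $L$-th root of its $L$-th moment is of order $1/\eta$ (Appendix B).

### 3.2 Value and Slope of the Loss

For $g\ge1$ define

$$\mathcal E(g)=g^{-\beta}+w\,g^{\frac1\nu-1}\ell_1(g)+\frac1P\,g^{\frac1\nu-2}\ell_2(g),\tag{2}$$

where $\ell_i(g)=\log(eg)$ if $\beta=i$ and $\ell_i(g)=1$ otherwise. For $g<1$ set $\mathcal E(g)=\mathcal E(1)$. The first term is the mass of the modes not yet learned. The other two measure the leakage of learned modes through the projection and through the finite context. The largest useful value of $\gamma$ has order

$$\bar g=\min\{n^\nu,\ L\eta\}.$$

> **Result 2: Two-Sided Landscape.** In both models:
>
> (a) $\mathcal L(\gamma)\gtrsim\mathcal E(\min(\gamma,\bar g))$ for every $\gamma\ge0$.
>
> (b) There is a constant $\delta\in(0,\tfrac12]$ such that, if $\gamma\ge0$ and $g=\max(1,\gamma)\le\delta\bar g$, then
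> $$\mathcal L(\gamma)\asymp\mathcal E(g),\qquad-\mathcal L'(\gamma)\asymp\mathcal E(g)/g .$$

Part (a) makes no stability assumption (Appendix C). Part (b) shows that pretraining cannot stall before $\gamma$ reaches order $\bar g$ (Appendix D).

## 4 Compute Optimal Neural Scaling Laws

The map $g\mapsto g^2/\mathcal E(g)$ is an increasing bijection of $[0,\infty)$. Let $g_t$ solve $g_t^2=t\,\mathcal E(g_t)$. The following is our main theorem. It is proved, with Results 4 and 5, in Appendix E.

> **Result 3: Joint Scaling Law.** In both models, for all $t\ge0$ and all $N,L,P\ge1$,
> $$\mathcal L(t,N,L,P)\asymp\mathcal E\big(\min\{g_t,\ N^\nu,\ P^\nu,\ L\eta\}\big).$$
> Moreover $\inf_{\gamma\in\mathbb R}\mathcal L(\gamma)\asymp\mathcal E(\bar g)$.

When the first term of (2) dominates, the law becomes additive.

> **Result 4: Additive Laws.** In the plain model with $\beta\le2-1/\nu$ and $L\le D$,
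> $$\mathcal L\asymp\min\Big\{1,\ t^{-\frac{\beta}{2+\beta}}+N^{-\beta}+L^{-\beta}+P^{-\beta}+\big(\tfrac L{NP}\big)^\beta\Big\}.$$
> In the normalized model with $\beta<1$,
> $$\mathcal L\asymp\min\Big\{1,\ t^{-\frac{\beta}{2+\beta}}+N^{-\nu\beta}+L^{-\beta}+P^{-\nu\beta}\Big\}.$$

In the first regime, the best trained loss is attained for $\min(N,P)\lesssim L\lesssim\max(N,P)$. At $L\gtrsim NP$ the loss is again of constant order.

Result 3 also gives the exponent of each resource when the other three are chosen optimally, with $D\ge c_0N$ as large as needed.

| Resource | Law (1) | Plain, $L\le D$ | Plain, any $L$ | Normalized |
|---|---|---|---|---|
| $t$ | $\frac\beta{2+\beta}$ | $\frac\beta{2+\beta}$ | $\frac\beta{2+\beta}$ | $\frac\beta{2+\beta}$ |
| $L$ | $\beta$ | $\beta$ | $\beta$ | $\beta$ |
| $N$ | $\nu\beta$ | $\min(\beta,2-\frac1\nu)$ | $\nu\min(\beta,1)$ | $\nu\min(\beta,1)$ |
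| $P$ | $\nu\beta$ | $\min(\beta,3-\frac1\nu)$ | $\min(\beta,3-\frac1\nu)$ | $\nu\min(\beta,2)$ |

The entries $\nu\min(\beta,i)$ carry a logarithmic factor at $\beta=i$. Since $\bar g\le P$ always holds in the plain model, no order of limits recovers the context exponent $\nu\beta$ there.

We measure compute as BLP do, by $tP^2N^2L$. Put $\phi=1$ for the plain model and $\phi=1/\nu$ for the normalized model. Define

$$b=\begin{cases}\min(\beta,\ 2+\phi-\frac1\nu)&\nu>4/3,\\ \beta&\nu\le4/3,\end{cases}\qquad\phi_N=\max\big(\phi,\ b-1+\tfrac1\nu\big),\qquad\phi_P=\max\big(\phi,\ b-2+\tfrac1\nu\big).$$

> **Result 5: Optimal Shapes.** Let $D\ge c_0\mathsf C$, and in the normalized model let $\beta\notin\{1,2\}$. The least loss subject to $t\ge1$ and $tP^2N^2L\le\mathsf C$ has order
> $$\mathsf C^{-b/(3+b+2\phi_N+2\phi_P)}.$$
> It is attained with $N\asymp L^{\phi_N}$, $P\asymp L^{\phi_P}$ and $t\asymp L^{2+b}$. If $\nu\ne4/3$, every allocation within a constant factor of the optimum has these orders.

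For the plain model with $\beta\le2-1/\nu$, this gives $L\asymp N\asymp P\asymp\mathsf C^{1/(7+\beta)}$. The optimal aspect ratio is then of constant order throughout this range of data exponents. The shape $L\asymp N^\nu$ is optimal for the normalized model when $\beta<1$.

## 5 Discussion

**Conclusion.** The pretraining loss is governed by the function $\mathcal E$ and the ceiling $\bar g$. In the plain model, rare contexts lower the ceiling and couple depth to both width and context length. Normalization raises the ceiling and improves the compute exponent. For $\beta<1$ the improvement is from $\beta/(7+\beta)$ to $\beta/(3+\beta+4/\nu)$.

**Limitations and Future Directions.** We treat noiseless Gaussian data, tied weights and population gradient flow from zero. We do not optimize over non-scalar $\Gamma$, and our constants are not sharp. The contexts responsible for Result 1 are exponentially rare in $n$, so a short SGD run or a small simulation may never meet one. It remains open how the law depends on the number of sampled contexts.

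# Appendix

## A Matrix Form of the Loss and Basic Tools

### A.1 Notation

Let $S=AO$, with columns $s_j$. Its law is invariant under $S\mapsto SU$ for orthogonal $U$, and $(N/D)S^\top S$ is a uniformly random projection of rank $N$. Write $x_\mu=\sqrt P\,O\Lambda^{1/2}Z^\top e_\mu$. Then $Z\in\mathbb R^{P\times D}$ is independent of $S$ and has i.i.d. $\mathcal N(0,1/P)$ entries. Its columns are $z_j$. Set

$$\Phi=\Lambda^{1/2}S^\top,\quad F=Z\Phi,\quad G=\Phi^\top\Phi,\quad\hat G=F^\top F,\quad H=\Phi\Phi^\top,\quad K=FF^\top,\quad Q=\Phi G^{-1/2}.$$

Thus $Q^\top Q=I$ and $H=QGQ^\top$. The normalizer $\varsigma$ equals $1$ or $1+\mathrm{tr}\,\hat G$.

A *filter* is a function $f$ with $f(0)=0$, which may itself depend on the spectrum of $\hat G$. Define $\Psi[f]=\Phi f(\hat G)F^+Z$, where $F^+$ is the pseudoinverse. For every filter used below, $\Psi[f]$ has polynomial growth in $Z$, so all expectations exist.

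The model uses the filter $\psi(x)=1-(1-hx)^L$ with $h=\gamma/(\varsigma L)$. Averaging over the task and the test point gives

$$\mathcal L(\gamma)=\sum_ka_k\,\mathbb E|r_k|^2,\qquad r_k=e_k-\Phi\theta_k=(I-\Psi[\psi])e_k,\qquad\theta_k=\psi(\hat G)F^+z_k .$$

In particular, $\mathcal L$ is a polynomial in $\gamma$ and $\mathcal L(0)\asymp1$.

We use two properties of $\mathcal E$. First, there are constants $p_1,p_2>0$ with

$$r^{-p_2}\mathcal E(g)\lesssim\mathcal E(rg)\lesssim r^{-p_1}\mathcal E(g)\qquad(g,r\ge1).\tag{3}$$

Second, if $1\le g\le n^\nu$, $m\le D$ and $m\asymp g^{1/\nu}$, then

$$\mathcal E(g)\asymp m^{-\nu\beta}+\sum_{k\le m}a_k\Big(\frac{wm}{g\lambda_k}+\frac m{P(g\lambda_k)^2}\Big).\tag{4}$$

Indeed, $\sum_{k\le m}a_k\lambda_k^{-i}\asymp\ell_i(g)$ when $\beta\ge i$. When $\beta<i$, the corresponding terms on both sides are $O(g^{-\beta})$ because $m\lesssim n$.

### A.2 Random Matrix Facts

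**(F1) Moments.** We have $|s_j|^2\sim\frac DN\mathrm{Beta}(\frac N2,\frac{D-N}2)$ and $|z_j|^2\sim\chi^2_P/P$. For integers $q\ge1$, therefore,

$$\mathfrak m_q:=\big(\mathbb E|s_1|^{2q}\,\mathbb E|z_1|^{2q}\big)^{1/q}=\prod_{i=0}^{q-1}\Big[\frac{(1+2i/N)(1+2i/P)}{1+2i/D}\Big]^{1/q}\asymp\frac{(1+q/N)(1+q/P)}{1+q/D}.$$

The last step uses $\frac{i+1}{2q}(1+q/N)\le1+2i/N\le1+2q/N$ and $q!\ge(q/e)^q$. Minkowski's inequality, first in $Z$ and then in $S$, gives $\|\mathrm{tr}\,\hat G\|_{L^q}\le\mathfrak m_q\,\mathrm{tr}\,\Lambda$.

**(F2) Dual vectors.** Let $k\le m\le N/4$. Let $s_k^*$ be the vector in $\mathrm{span}(s_1,\dots,s_m)$ with $s_j\cdot s_k^*=\delta_{jk}$ for $j\le m$. Then $|s_k^*|^{-2}$ is the squared distance from $s_k$ to the span of the other $m-1$ columns. Its law is $\frac DN\mathrm{Beta}(\frac{N-m+1}2,\frac{D-N}2)$, so $\mathbb E|s_k^*|^2=\frac{N(D-m-1)}{D(N-m-1)}$. Using $SS^\top=(D/N)I$ and exchangeability of the remaining columns,

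$$\mathbb E|s_k^*-s_k|^2=\frac{(m+1)(D-N)}{D(N-m-1)}\lesssim wm,\qquad\mathbb E(s_j\cdot s_k^*)^2=\frac{D-N}{(N-m-1)(D-m)}\lesssim w\quad(j>m).$$

Hence

$$\Phi s_k^*=\sqrt{\lambda_k}\,e_k+\tau_k,\qquad\mathbb E|\tau_k|^2\lesssim wm\lambda_m,$$

with $\tau_k$ supported on $j>m$. For $m\le P/4$, the dual vectors of $Z$ have $\mathbb E|z_k^*|^2=P/(P-m-1)$. In the same way,

$$\mathbb E|z_k^*-z_k|^2\lesssim\frac mP,\qquad\Lambda^{1/2}Z^\top z_k^*=\sqrt{\lambda_k}\,e_k+\tau_k',\qquad\mathbb E|\tau'_k|^2\lesssim\frac{m\lambda_m}P .$$

**(F3) Singular values.** There is $c_2>0$ such that, on any fixed subspace of dimension at most $c_2N$, the singular values of $S$ lie in $[\frac12,2]$ with probability at least $1-2e^{-c_2N}$. This is the Johnson–Lindenstrauss bound combined with a net (Vershynin, 2018, Lemma 5.3.2 and §4.4). A $P\times4P$ block of $Z$ has least singular value at least $\frac12$ with probability at least $1-e^{-P/8}$ (Davidson and Szarek, 2001, Theorem II.13).

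Any $N$ or fewer columns of $S$ form a matrix with expected squared norm at most $60$. To see this, take a $\frac12$-net of size $5^N$ and use $\mathbb E|s_1|^{2N}\le3^N$. Let $\Pi_{>m}$ project onto the coordinates $j>m$. Splitting these coordinates into blocks of length $N$ gives

$$\mathbb E\|\Pi_{>m}H\Pi_{>m}\|\le60\sum_{i\ge0}\lambda_{m+iN+1}\lesssim\lambda_m\qquad(m\le N).$$

**(F4) Small values.** If $X\sim\mathrm{Beta}(i/2,j/2)$ with integers $i\ge1$ and $j\ge0$, then $X\ge c\,i/(i+j)$ with probability at least $0.99$. This follows by writing $X$ as a ratio of chi-squared variables.

**(F5) Covariance concentration** (Koltchinskii and Lounici, 2017, Corollary 2). Let $U$ be a fixed matrix with $\|U\|\le2$, and let $s\ge1$. With probability at least $1-e^{-s}$,

$$\|U^\top(Z^\top Z-I)U\|\le C(\sqrt\varrho+\varrho),\qquad\varrho=(\|U\|_F^2+s)/P .$$

### A.3 Averaging Over the Context

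The matrix $\Psi[f]$ is not symmetric, but its conditional mean is.

**Lemma 1.** *The matrix $\mathbb E[f(\hat G)\mid S]$ is diagonal in an eigenbasis of $G$, and*
$$\mathbb E[\Psi[f]\mid S]=Q\,\mathbb E[f(\hat G)\mid S]\,Q^\top .$$

*Proof.* Given $S$, the rows of $F$ are i.i.d. $\mathcal N(0,G/P)$. Sign flips in an eigenbasis of $G$ preserve the law of $\hat G$ and leave its spectrum unchanged. This proves the first claim.

The matrix $Z(I-QQ^\top)$ is centered and independent of $F$, while $ZQQ^\top=FG^{-1/2}Q^\top$. Since $f(\hat G)F^+F=f(\hat G)$, the conditional mean equals $QG^{1/2}\,\mathbb E[f(\hat G)\mid S]\,G^{-1/2}Q^\top$. The first claim lets us cancel the powers of $G$. ∎

If $\gamma<0$, then $\psi(x)<0$ for $x>0$. Lemma 1 then gives $\mathbb E(r_k)_k>1$, so $\mathcal L(\gamma)>\mathcal L(0)$. It also gives $\mathcal L'(0)=-2\sum_ka_k\,\mathbb E\Psi[x/\varsigma]_{kk}<0$.

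## B Stability and the Step Size Ceiling

### B.1 Proof of Result 1

Let $\gamma\ge0$ and $q=Q^\top e_1$, so $|q|\le1$. Checking $hx\ge2$ and $hx<2$ separately gives

$$(-1)^{L+1}\psi(x)\ge(hx/2)^L-3\qquad(x\ge0).$$

By Lemma 1,

$$|\mathbb E\Psi[\psi]_{11}|\ge(h/2)^L\,\mathbb E\,q^\top\hat G^Lq-3 .$$

Let $v$ be a unit eigenvector of $G$ with eigenvalue $x$. Then $v^\top\hat G^Lv\ge(v^\top\hat Gv)^L$, and $v^\top\hat Gv\sim x\chi_P^2/P$ given $S$. By diagonality, $\mathbb E[\hat G^L\mid S]\succeq\mathbb E|z_1|^{2L}\,G^L$. Also

$$q^\top G^Lq=(H^L)_{11}\ge(H_{11})^L=(\lambda_1|s_1|^2)^L.$$

Therefore $|\mathbb E\Psi[\psi]_{11}|\ge(h\lambda_1\mathfrak m_L/2)^L-3$.

On the other hand, $a_1(1-\mathbb E\Psi[\psi]_{11})^2\le\mathcal L(\gamma)\le\mathcal L(0)$. Hence $h\lesssim1/\mathfrak m_L\asymp\eta$. Finally, $L\eta\le L/(1+L/P)\le P$ because $N\le D$. ∎

### B.2 A Useful Model Is Stable on Most Contexts

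**Lemma 2.** *There are constants $M>2$ and $n_0$ with the following property in both models. If $n\ge n_0$, $\gamma\ge0$ and $\mathcal L(\gamma)\le\mathcal L(0)$, then $\mathbb P(\|\psi(\hat G)\|>M)\le1/20$ and $\gamma\le CL$.*

*Proof.* Let $(x_1,v)$ be a top eigenpair of $\hat G$, and let $\xi=Qv$. We have $\mathrm{Var}|s_1|^2\le2/N$ and $\mathbb E[\|\hat G-G\|_F^2\mid S]\le2(\mathrm{tr}\,G)^2/P$. By Markov's inequality, for large constants $C,k_0,n_0$ the following event $\mathcal T$ has probability at least $39/40$:

$$\mathrm{tr}\,G,\ \mathrm{tr}\,\hat G\le C,\qquad|s_1|^2\ge\tfrac34,\qquad\|\hat G-G\|\le\tfrac{\lambda_1}8,\qquad\sum_{j>k_0}\lambda_j|s_j|^2\le\tfrac{\lambda_1}8 .$$

On $\mathcal T$ we have $\|G\|\ge3\lambda_1/4$, so $x_1\ge\lambda_1/2$ and $v^\top Gv\ge\lambda_1/2$. Since $G^{1/2}v=\sum_j\sqrt{\lambda_j}\,\xi_js_j$, Cauchy–Schwarz gives

$$\sqrt{\lambda_1/2}\le\Big(\mathrm{tr}\,G\sum_{k\le k_0}\xi_k^2\Big)^{1/2}+\sqrt{\lambda_1/8}.$$

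Thus $\sum_{k\le k_0}\xi_k^2\ge c$ on $\mathcal T$.

Let $\mathcal B=\{\|\psi(\hat G)\|>M\}$. For $0\le hx\le2$ we have $|\psi(x)|\le2$. For $hx>2$, $\psi$ has constant sign and increasing modulus. So $|\psi(x_1)|>M$ on $\mathcal B$, and the filter $f=1_{\mathcal B}\,\psi/\psi(x_1)$ satisfies

$$f(\hat G)\succeq1_{\mathcal B}\,vv^\top-(2/M)I .$$

For $k\le k_0$, Lemma 1 and $\mathbb E|r_k|^2\le\mathcal L(0)/a_k$ yield

$$\mathbb E[1_{\mathcal B}\xi_k^2]\le\frac2M+\mathbb E\Psi[f]_{kk}\le\frac{3+\mathbb E|r_k|}M\le\frac CM .$$

Summing over $k\le k_0$ gives $\mathbb P(\mathcal B\cap\mathcal T)\le C/M$, which is at most $1/40$ for large $M$.

On the nonempty event $\mathcal T\setminus\mathcal B$ we have $|1-hx_1|\le M+1$, $x_1\ge\lambda_1/2$ and $\varsigma\le C$. Hence $\gamma/L=h\varsigma\le C$. ∎

## C Lower Bound on the Landscape

We prove Result 2(a). Since $\mathcal E\lesssim1\asymp\mathcal L(0)$, we may assume $\mathcal L(\gamma)\le\mathcal L(0)$. Put

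$$g=\max(1,\min(\gamma,n^\nu)).$$

Result 1 and Lemma 2 give $g\lesssim\max(1,\min(\gamma,\bar g))$. By (3), it suffices to prove $\mathcal L(\gamma)\gtrsim\mathcal E(g)$.

Below we choose a large constant $\kappa$ and then a small constant $c_1$. We take $c_0\ge4/c_1$ and enlarge $n_0$ as needed.

### C.1 Rank Bottlenecks

**The case $n<n_0$.** The matrix $\Psi[\psi]$ has rank at most $n$, so it annihilates a unit vector in $\mathrm{span}(e_1,\dots,e_{n+1})$. Thus $\sum_{k\le n+1}|r_k|^2\ge1$ and $\mathcal L\gtrsim1$.

**The case $g\ge(c_1N)^\nu$.** Here $N\le n/c_1$, so $g\asymp N^\nu$, $P\gtrsim N$ and $D\ge4N$. The range of $\Phi$ is distributed as the range of a matrix with rows $\sqrt{\lambda_j}\,\xi_j^\top$, where the $\xi_j\in\mathbb R^N$ are independent standard Gaussians. By Sherman–Morrison, the squared distance from $e_k$ to this range is

$$\Big(1+\lambda_k\,\xi_k^\top\Big(\sum_{j\ne k}\lambda_j\xi_j\xi_j^\top\Big)^{-1}\xi_k\Big)^{-1}.$$

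The inner sum dominates $\lambda_{2N+2}$ times a standard Wishart matrix with $2N+1$ degrees of freedom. The inverse of that Wishart matrix has expected trace $1$. Jensen's inequality gives $\mathbb E|r_k|^2\ge(1+\lambda_k/\lambda_{2N+2})^{-1}$. Therefore

$$\mathcal L\gtrsim\lambda_N\sum_{k\le N}a_k/\lambda_k\gtrsim N^{-\nu\beta}+N^{-\nu}\ell_1(N)\gtrsim\mathcal E(g).$$

From now on, $n\ge n_0$ and $g<(c_1N)^\nu$.

### C.2 Unlearned Modes

Let $\mathcal G$ be the event that $|\psi(x)|\le\min(M,M'gx)$ for every eigenvalue $x$ of $\hat G$. We claim that $\mathbb P(\mathcal G)\ge0.9$ for a constant $M'$ independent of $c_1$ and $\kappa$. By Lemma 2, it is enough to consider contexts with $\|\psi(\hat G)\|\le M$.

- Suppose $\gamma\le n^\nu$. For $hx\le2$ we have $|\psi(x)|\le Lhx\le gx$. For $hx>2$ we have $gx\ge2$, so $|\psi(x)|\le Mgx$.
- Suppose $\gamma>n^\nu$. Then $g=P^\nu$ and $P<c_1N$. By (F3), with probability at least $0.95$ we have $K\succeq\frac14Z\Lambda Z^\top\succeq\frac1{16}\lambda_{4P}I$. All nonzero eigenvalues of $\hat G$ then exceed $c/g$.

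This proves the claim. Define

$$R=1_{\mathcal G}(I-\Psi[\psi]),\qquad\rho_j=\mathbb ER_{jj},\qquad\bar R=\mathbb E[R\mid S]=pI-T,$$

where $p=\mathbb P(\mathcal G\mid S)$ and $T=\mathbb E[\Psi[1_{\mathcal G}\psi]\mid S]$. By Lemma 1 and $\mathbb E[\hat G\mid S]=G$, the matrix $T$ is symmetric and commutes with $H$. It satisfies $\pm T\preceq MI$ and $\pm T\preceq M'gH$. Hence

$$T^2\preceq MM'gH,\qquad\rho_j\ge0.9-M'g\lambda_j,\qquad\mathbb E|r_k|^2\ge\mathbb E|Re_k|^2\ge\mathbb E|\bar Re_k|^2.\tag{5}$$

Set $m=\lceil\kappa g^{1/\nu}\rceil$ and $J=\{m+1,\dots,2m\}$. For large $\kappa$, we have $\rho_j\ge3/4$ on $J$. Choosing $c_1$ small ensures $2m\le\min(c_2,\frac14)N$. It follows that

$$\mathcal L\ge\sum_{j\in J}a_j\rho_j^2\gtrsim m^{-\nu\beta}.\tag{6}$$

### C.3 Leakage Through the Context

Fix $k\le m$ and $j\in J$. Write $X=Z\Lambda^{1/2}$, so that $F=XS^\top$, and let

$$\tilde R(X,S)=\Lambda^{-1/2}R\Lambda^{1/2}=1_{\mathcal G}\big(I-S^\top\psi(\hat G)F^+X\big).$$

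For orthogonal $U$ we have $\tilde R(XU,SU)=U^\top\tilde R(X,S)U$. Invariance of $S$ therefore gives

$$\mathbb E\tilde R(XU,S)=U^\top\,\mathbb E\tilde R(X,S)\,U .$$

Let $U$ be the rotation of the $(j,k)$ plane with $Ue_k=\cos\alpha\,e_k+\sin\alpha\,e_j$. Differentiate the $(j,k)$ entry at $\alpha=0$. The right side gives $\rho_j-\rho_k$. On the left, the derivative falls only on the Gaussian density of $XU$, whose logarithmic derivative is

$$-P\,\frac{\lambda_k-\lambda_j}{\sqrt{\lambda_j\lambda_k}}\,z_j\cdot z_k .$$

Since $\tilde R_{jk}=\sqrt{\lambda_k/\lambda_j}\,R_{jk}$, we obtain

$$\lambda_j(\rho_k-\rho_j)=P(\lambda_k-\lambda_j)\,\mathbb E[R_{jk}\,z_j\cdot z_k].$$

Cauchy–Schwarz and $\mathbb E(z_j\cdot z_k)^2=1/P$ give

$$\mathbb ER_{jk}^2\ge\frac{\lambda_j^2(\rho_j-\rho_k)^2}{P\lambda_k^2}.$$

If $\rho_k\le\frac12$, sum this bound over $j\in J$. Otherwise $\mathbb E|Re_k|^2\ge\frac14$, and $m\lesssim P$. In both cases,

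$$\mathbb E|r_k|^2\gtrsim\frac mP\,\frac{\lambda_m^2}{\lambda_k^2}.\tag{7}$$

### C.4 Leakage Through the Projection

Assume $N<D$, since otherwise $w=0$. Fix $k\le m$. Let $B$ be the Gram matrix of $s_1,\dots,s_{2m}$. Let $Y$ be the inverse of the leading $2m\times2m$ block of $H$, padded with zeros. Then

$$HY=\Pi_{\le2m}+V,\qquad V=\Pi_{>2m}HY,\qquad Ve_k=\tau_k/\sqrt{\lambda_k},$$

where $\tau_k$ comes from (F2) with $2m$ columns. Write

$$Ye_k=Y_{kk}e_k+\xi,\qquad\xi=\lambda_k^{-1/2}\Lambda^{-1/2}\zeta,$$

where $\zeta$ is $B^{-1}e_k$ with its $k$-th entry set to zero.

**A deterministic inequality.** Since $\bar R$ commutes with $H$,

$$(\Pi_{\le2m}+V^\top)\bar RY=Y\bar R(\Pi_{\le2m}+V).$$

Apply this to $e_k$ and project onto $J$. The matrix $E=\Pi_J(\Pi_{\le2m}+V^\top)$ satisfies $E=E\Pi_{>m}$ and $E\xi=\Pi_J\xi$. Also $YV=0$. We get

$$p\,\Pi_J\xi=(\Pi_JY-Y_{kk}E)\bar Re_k+ET\xi-\Pi_JYTVe_k .$$

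With $\vartheta=\|T\Pi_{>m}\|$, this implies

$$p|\Pi_J\xi|\le(2+\|V\|)\,\|Y\|\,|\bar Re_k|+\vartheta\big[(1+\|V\|)|\xi|+\|Y\|\,|Ve_k|\big].\tag{8}$$

**Size of the terms.** With probability at least $\frac12$, all of the following hold. The constants do not depend on $\kappa$.

1. $p\ge\frac12$. This fails with probability at most $0.2$, by Markov's inequality.
2. $\frac14I\preceq B\preceq4I$ and $\|\Pi_{>m}H\Pi_{>m}\|\le C\lambda_m$, by (F3).
3. $|Ve_k|^2\le Cwm\lambda_m/\lambda_k$, by (F2).
4. $|\Pi_J\zeta|\ge c|\zeta|$, by (F4). Here we use that $\zeta$ has a uniform direction in its $2m-1$ coordinates.
5. $|\zeta|^2\ge cwm$.

To verify item 5, let $\chi$ be the off-diagonal part of $Be_k$, and let $B'$ be $B$ without row and column $k$. Block inversion gives $\zeta=-(B^{-1})_{kk}B'^{-1}\chi$, so item 2 implies $|\zeta|\ge|\chi|/16$.

Put $\pi=(N/D)|s_k|^2$. Since $(N/D)S^\top S$ is a projection, the off-diagonal part of $S^\top Se_k$ has squared norm $(D/N)^2\pi(1-\pi)$. Its direction is uniform in $e_k^\perp$. Apply (F4) to $\pi$, to $1-\pi$, and to the fraction of this squared norm in the first $2m$ coordinates. This gives

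$$|\chi|^2\gtrsim\frac{D^2}{N^2}\cdot\frac ND\cdot\frac{D-N}D\cdot\frac mD=wm .$$

On the event above, $\|Y\|\lesssim1/\lambda_m$. Since $\|\Phi^\top Y\|^2=\|YHY\|=\|Y\|$, we also have

$$\|V\|^2\le\|\Pi_{>m}H\Pi_{>m}\|\,\|Y\|\lesssim1.$$

Items 3–5 give

$$|\xi|+\|Y\|\,|Ve_k|\lesssim|\Pi_J\xi|,\qquad|\Pi_J\xi|^2\gtrsim\frac{wm}{\lambda_k\lambda_m}.$$

By (5), $\vartheta^2\lesssim g\lambda_m\lesssim\kappa^{-\nu}$. For large $\kappa$, the last term of (8) is absorbed into the left side. Thus $|\bar Re_k|\gtrsim\lambda_m|\Pi_J\xi|$ with probability at least $\frac12$, and

$$\mathbb E|r_k|^2\gtrsim wm\,\frac{\lambda_m}{\lambda_k}.\tag{9}$$

Now $\kappa$ is fixed, so $\lambda_m\asymp1/g$. Combining (6), (7) and (9) with (4) proves Result 2(a). ∎

## D Upper Bound and Slope

We prove Result 2(b). Let $g=\max(1,\gamma)\le\delta\bar g$. Then $n\ge\delta^{-1/\nu}$, $L\ge1/\delta$ and $\gamma/L\le\delta\eta\le\delta$.

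For $u\ge1$, put $m(u)=\lceil(c_+u)^{1/\nu}\rceil$. Every $k$ with $\lambda_ku\ge2$ satisfies $k\le m(u)$. Choose $c_3$ so that $m(u)\le n/4$ for $1\le u\le c_3n^\nu$, and take $\delta\le c_3$.

### D.1 Spectral Mass Near Zero

Define two measures on $[0,\infty)$:

$$\mu(\mathcal I)=\sum_ka_k\,\mathbb E|1_{\mathcal I}(K)z_k|^2,\qquad\mu'(\mathcal I)=\sum_{k:\,\lambda_kg\ge2}\frac{a_k}{g\lambda_k}\,\mathbb E|1_{\mathcal I}(\hat G)s_k|^2 .$$

**Lemma 3.** *We have $\mu([0,1/u])\lesssim\mathcal E(u)$ for $0<u\le c_3n^\nu$, and $\mu'([0,1/u])\lesssim\mathcal E(u)$ for $0<u\le g$. Consequently, for each fixed $c>0$,*
$$\int e^{-cgx}\,d(\mu+\mu')(x)\lesssim\mathcal E(g).$$

*Proof.* Both measures have mass at most $\mathcal L(0)$, so assume $u\ge1$. The modes with $\lambda_ku<2$ contribute $O(u^{-\beta})$.

For any other mode, use the dual vectors with $m=m(u)$:

$$\sqrt{\lambda_k}\,z_k=Fs_k^*-Z\tau_k,\qquad\sqrt{\lambda_k}\,s_k=F^\top z_k^*-S\tau_k' .$$

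By independence, $\mathbb E|Z\tau_k|^2=\mathbb E|\tau_k|^2$ and $\mathbb E|S\tau_k'|^2=\mathbb E|\tau_k'|^2$.

Let $\Pi=1_{[0,1/u]}(K)$ and $\Pi'=1_{[0,1/u]}(\hat G)$. The singular value decomposition of $F$ gives, for all $v$,

$$|\Pi Fv|\le u^{-1/2}|\Pi'v|,\qquad|\Pi'F^\top v|\le u^{-1/2}|\Pi v|.$$

Set $\alpha=\|\Pi z_k\|_{L^2}$, $\alpha'=\|\Pi's_k\|_{L^2}$ and $\sigma=(u\lambda_k)^{-1/2}$. Then (F2) yields

$$\alpha\le\sigma\big(\alpha'+C\sqrt{wm}\big),\qquad\alpha'\le\sigma\big(\alpha+C\sqrt{m/P}\big).$$

Since $\sigma^2\le\frac12$, these imply

$$\alpha^2+\sigma^2\alpha'^2\lesssim\sigma^2wm+\sigma^4m/P.$$

Sum with weights $a_k$ and apply (4). For $\mu'$, also use $1/(g\lambda_k)\le\sigma^2$.

For the integral, split at the points $2^i/g$ and use $\mathcal E(g/2^i)\lesssim2^{ip_2}\mathcal E(g)$. ∎

### D.2 Test Loss Versus Loss on the Context

Let $C_1=9e\,\mathrm{tr}\,\Lambda$ and $\mathcal A=\{\mathrm{tr}\,\hat G\le C_1\}$. Since $\mathfrak m_n\le9$, (F1) gives $\mathbb P(\mathcal A^c)\le e^{-n}$. On $\mathcal A$ we have $1\le\varsigma\le1+C_1$, and $hC_1\le\frac12$ for small $\delta$. Hence, on $\mathcal A$,

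$$e^{-4gx}\le(1-hx)^j\le Ce^{-cgx}\qquad(0\le x\le C_1,\ \ L-1\le j\le2L).\tag{10}$$

Since $Zr_k=(I-hK)^Lz_k$, the loss on the context examples is a spectral quantity. Define

$$\hat{\mathcal L}(\gamma)=\sum_ka_k\,\mathbb E\big[1_{\mathcal A}|(I-hK)^Lz_k|^2\big].$$

Lemma 3 and (10) give $\hat{\mathcal L}+g|\hat{\mathcal L}'|\lesssim\mathcal E(g)$.

**Lemma 4.** *For every $\epsilon>0$, a sufficiently small $\delta$ ensures*
$$|\mathcal L-\hat{\mathcal L}|+g|\mathcal L'-\hat{\mathcal L}'|\le\epsilon\,\mathcal E(g).$$

*Proof.* Let $m=m(g)$ and $\epsilon\le\frac12$. It suffices to prove the bound with $C\epsilon$ in place of $\epsilon$.

*Step 1: a reference solution.* Put $\theta_k^0=s_k^*/\sqrt{\lambda_k}$ if $\lambda_kg\ge2$, and $\theta_k^0=0$ otherwise. The residual $r_k^0=e_k-\Phi\theta_k^0$ depends only on $S$. By (F2) and (4),

$$\sum_ka_k\mathbb E|Zr_k^0|^2=\sum_ka_k\mathbb E|r_k^0|^2\lesssim\mathcal E(g).$$

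Define

$$d_k=\theta_k-\theta_k^0=-(I-h\hat G)^L\theta_k^0+\psi(\hat G)F^+Zr_k^0,$$
$$d_k'=g\,\partial_\gamma\theta_k=\frac g\varsigma(I-h\hat G)^{L-1}F^\top z_k .$$

Write $|d|_*^2=|Fd|^2+|d|^2/g$ and $W_k=|r_k^0|^2+|d_k|_*^2+|d'_k|_*^2$. We claim that

$$\sum_ka_k\,\mathbb E[1_{\mathcal A}W_k]\lesssim\mathcal E(g).\tag{11}$$

First, $Fd_k=Zr_k^0-Zr_k$, and both terms have already been bounded.

Next, on $\mathcal A$ we have $0\le\psi(x)\le\min(1,gx)$ on the spectrum, so $\|\psi(\hat G)F^+\|^2\le g$. Therefore

$$\frac{|d_k|^2}g\lesssim|Zr_k^0|^2+\frac{1_{\{\lambda_kg\ge2\}}}{g\lambda_k}\Big(|s_k^*-s_k|^2+|(I-h\hat G)^Ls_k|^2\Big).$$

The term $|s_k^*-s_k|^2$ is controlled by (F2) and (4). The last term is controlled by (10) and Lemma 3 for $\mu'$.

Finally, $|d_k'|_*^2\le z_k^\top(g^2K^2+gK)(I-hK)^{2L-2}z_k$, which is controlled by (10) and Lemma 3 for $\mu$. This proves (11).

*Step 2: typical contexts.* Consider the matrix

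$$U_k=\big[\,r_k^0/|r_k^0|,\ \ \Phi(G+g^{-1}I)^{-1/2}\,\big],$$

with first column zero if $r_k^0=0$. It depends only on $S$, and $\|U_k\|\le\sqrt2$. Bounding the diagonal entries of $H(H+g^{-1}I)^{-1}$ gives

$$\|U_k\|_F^2\le1+m+g\sum_{j>m}\lambda_j|s_j|^2.$$

The $L^n$ norm of $|s_j|^2$ is at most $3$. So with probability at least $1-e^{-n}$, we have $\|U_k\|_F^2\le Cm\le C\delta^{1/\nu}P$. By (F5), for small $\delta$ the event

$$\mathcal A_k=\mathcal A\cap\{\|U_k^\top(Z^\top Z-I)U_k\|\le\epsilon\}$$

satisfies $\mathbb P(\mathcal A_k^c)\le3e^{-c_\epsilon n}$.

On $\mathcal A_k$ we have $d^\top(G+g^{-1}I)d\le2|d|_*^2$ for all $d$. Hence $r_k=r_k^0-\Phi d_k$ and $g\,\partial_\gamma r_k=-\Phi d_k'$ both have the form $U_kv$ with $|v|^2\le2W_k$. It follows that

$$\big||r_k|^2-|Zr_k|^2\big|+g\big|\partial_\gamma(|r_k|^2-|Zr_k|^2)\big|\le6\epsilon W_k .$$

By (11), these contexts contribute at most $C\epsilon\,\mathcal E(g)$.

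*Step 3: rare contexts.* Let $\Xi=\max(1,h\,\mathrm{tr}\,\hat G)^L$. From $\theta_k=h\sum_{l<L}(I-h\hat G)^lF^\top z_k$ we obtain

$$|r_k|+g|\partial_\gamma r_k|\le1+2g\,\Xi\,\|\Phi\|\,\|F\|\,|z_k| .$$

In the normalized model, $\Xi=1$. In the plain model, (F1) gives $\mathfrak m_{8L}\lesssim1/\eta$, so for small $\delta$

$$\mathbb E\,\Xi^8\le1+(\delta\eta\,\mathfrak m_{8L}\,\mathrm{tr}\,\Lambda)^{8L}\le2.$$

All fixed moments of $\|\Phi\|$, $\|F\|$ and $|z_k|$ are bounded by (F1). Thus $|r_k|+g|\partial_\gamma r_k|$ has $L^4$ norm $O(g)$. The same holds for $1_{\mathcal A}(|Zr_k|+g|Z\partial_\gamma r_k|)$, which is at most $Cg|z_k|$.

By Cauchy–Schwarz, the events $\mathcal A_k^c$ contribute at most $Cg^2e^{-c_\epsilon n/2}$ in total. We have $g\le n^\nu$ and $\mathcal E(g)\ge n^{-\nu\beta}$. Since $n\ge\delta^{-1/\nu}$, this contribution is at most $\epsilon\,\mathcal E(g)$ for small $\delta$. ∎

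### D.3 Proof of Result 2(b)

Lemma 4 gives $\mathcal L+g|\mathcal L'|\lesssim\mathcal E(g)$. Combined with Result 2(a), it also gives $\mathcal L\asymp\hat{\mathcal L}\asymp\mathcal E(g)$ when $\epsilon$ is small. It remains to bound the slope from below.

Let $\mu_{\mathcal A}\le\mu$ be defined like $\mu$, with $1_{\mathcal A}$ inside the expectation. By (10),

$$\int e^{-cgx}\,d\mu_{\mathcal A}\gtrsim\hat{\mathcal L}\gtrsim\mathcal E(g).$$

Let $r\ge1$ with $r\delta\le c_3$. By Lemma 3 and (3), the region $x<1/(rg)$ contributes at most $Cr^{-p_1}\mathcal E(g)$ to this integral. The region $x>r/g$ contributes at most $Ce^{-cr/2}\mathcal E(g)$. For a large constant $r$, therefore,

$$\mu_{\mathcal A}\big([1/(rg),\,r/g]\big)\gtrsim\mathcal E(g).$$

Using (10) once more,

$$-\hat{\mathcal L}'=2\sum_ka_k\,\mathbb E\Big[\frac{1_{\mathcal A}}\varsigma\,z_k^\top K(I-hK)^{2L-1}z_k\Big]\gtrsim\int xe^{-4gx}\,d\mu_{\mathcal A}\gtrsim\frac{\mathcal E(g)}g .$$

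Neither $r$ nor the implied constants depend on $\epsilon$ or $\delta$, once these are small. Decrease $\epsilon$, and then $\delta$. Lemma 4 now transfers the bound to $-\mathcal L'$. ∎

## E Pretraining Dynamics and Optimal Shapes

### E.1 Proof of Result 3

Along the flow, $\frac d{dt}\mathcal L=-\dot\gamma^2$. Thus the loss is nonincreasing and $|\gamma(t)|^2\le t\mathcal L(0)$, so the flow exists for all time. Since $\mathcal L'(0)<0$ and the flow is one-dimensional, $\gamma(t)$ is increasing. Put $g_*=\min(g_t,\bar g)$.

**Upper bound.** Let $g=\epsilon g_*$ for a small constant $\epsilon\le\delta$. If $g<1$, then $\mathcal L\le\mathcal L(0)\lesssim\mathcal E(g_*)$. Otherwise, Result 2(b) and (3) bound the time needed to reach $g$ by

$$\int_0^g\frac{d\gamma}{|\mathcal L'(\gamma)|}\lesssim\frac{g^2}{\mathcal E(g)}\lesssim\frac{\epsilon^2g_t^2}{\mathcal E(g_t)}=\epsilon^2t .$$

For small $\epsilon$, this time is at most $t$. Hence $\mathcal L(\gamma(t))\le\mathcal L(g)\lesssim\mathcal E(g_*)$.

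**Lower bound.** Let $\hat g=\min(\gamma(t),\bar g)$ and $g=\delta\hat g$. If $g\ge1$, the flow has crossed $[g,2g]$ by time $t$. Cauchy–Schwarz over the crossing interval gives

$$g^2\le t\int\dot\gamma^2\le t\,\mathcal L(g)\lesssim t\,\mathcal E(g).$$

By (3), this forces $g\lesssim g_t$. So in all cases $\hat g\lesssim\max(1,g_*)$. Result 2(a) gives $\mathcal L(\gamma(t))\gtrsim\mathcal E(\hat g)\gtrsim\mathcal E(g_*)$.

The statement about $\inf_\gamma\mathcal L$ follows from Result 2(a) and the upper bound as $t\to\infty$. Negative $\gamma$ was excluded in Appendix A.3. ∎

### E.2 Proof of Result 4

In the plain model with $L\le D$,

$$\frac1{L\eta}\asymp\frac1L+\frac1N+\frac1P+\frac L{NP}.$$

Hence $\bar g\asymp L\eta\lesssim n$. For $1\le g\lesssim n$ and $\beta\le2-1/\nu$, the first term of (2) dominates.

In the normalized model, $\bar g=\min(N^\nu,P^\nu,L)$. For $1\le g\le n^\nu$ and $\beta<1$, the first term again dominates.

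In both cases $\mathcal E(g)\asymp\min(1,g^{-\beta})$ for $g\le\bar g$. Result 3 then gives

$$\mathcal L\asymp\min\{1,\ t^{-\beta/(2+\beta)}+\bar g^{-\beta}\}.\qquad∎$$

### E.3 Proof of Result 5

Every feasible allocation has $N,L\le\mathsf C\le D/c_0$, so $w\asymp1/N$ and $L\le D$. Suppose its loss $\varepsilon$ is small, and let $g=\min(g_t,\bar g)$. Result 3 gives $\varepsilon\asymp\mathcal E(g)$, and therefore

$$g\gtrsim\varepsilon^{-1/\beta},\qquad L\gtrsim g,\qquad t\gtrsim\frac{g^2}\varepsilon,$$
$$N\gtrsim\max\Big(g^\phi,\frac{g^{1/\nu-1}}\varepsilon\Big),\qquad P\gtrsim\max\Big(g^\phi,\frac{g^{1/\nu-2}}\varepsilon\Big).$$

The resulting lower bound on $tP^2N^2L$ is a continuous piecewise power of $g$. Its exponent is $4/\nu-3$ for $g<\varepsilon^{-1/(2+\phi-1/\nu)}$. Beyond that point it is $1+2/\nu+2\phi$ and then $3+4\phi$, both positive. Over $g\gtrsim\varepsilon^{-1/\beta}$, the bound is therefore minimized at $g\asymp\varepsilon^{-1/b}$. This gives

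$$\mathsf C\gtrsim\varepsilon^{-(3+b+2\phi_N+2\phi_P)/b}.$$

If $\nu\ne4/3$, none of the exponents vanishes. Near-optimality then forces $g\asymp\varepsilon^{-1/b}$ and makes the four resource inequalities tight up to constants.

Conversely, take

$$L=\lceil g\rceil,\qquad N=\lceil g^{\phi_N}\rceil,\qquad P=\lceil g^{\phi_P}\rceil,\qquad t=g^{2+b}.$$

Then $\bar g\asymp g$, and each term of (2) is $O(g^{-b})$. In the plain model, the logarithms at $\beta\in\{1,2\}$ multiply strictly smaller powers, so they do not affect this bound. If $b=\beta$, the first term has order $g^{-b}$. If $b<\beta$, the third term does. Hence $\mathcal E(g)\asymp g^{-b}$ and $g_t\asymp g$.

By Result 3, this allocation has loss of order $g^{-b}$ at cost of order $g^{3+b+2\phi_N+2\phi_P}$, which matches the lower bound. ∎
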